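# Accelerated Greedy Coordinate Descent in Sublinear Memory by Random Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the memory needed to accelerate greedy coordinate descent on $\ell_1$-regularized problems in dimension $d$. Let $\kappa=LR^2/\epsilon$, where $L$ is the smoothness constant in the $\ell_1$-norm, $R$ bounds the $\ell_1$-norm of a solution and $\epsilon$ is the accuracy. Greedy methods use $O(\kappa)$ gradients and store $O(\kappa)$ coordinates. The accelerated method of Song, Cui, Xia and Jiang uses about $\sqrt\kappa$ gradients, but stores a dual vector of dimension $d$. We show that one algorithm can almost attain both bounds. Firstly, we introduce a selection rule called "RAndom REscaling (RARE)". After a single random rescaling of the variables, a few coordinates dominate all the others as descent directions, simultaneously at every feasible point. Then we build an accelerated algorithm on this rule. For $1\le\kappa\le d$, it uses $\sqrt\kappa\,d^{o(1)}$ gradients and $\kappa\,d^{o(1)}$ bits. Each bound is optimal up to the factor $d^{o(1)}$, even if the other resource is unlimited.

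## I. INTRODUCTION

In high dimension, a first-order method is limited both by the gradients it can evaluate and by the numbers it can store. Greedy coordinate descent (GCD) and the Frank–Wolfe method on the $\ell_1$-ball [1] economize on storage, because each gradient adds at most one coordinate to the iterate. Nesterov's acceleration economizes on gradients. Song, Cui, Xia and Jiang [2] brought the two strategies together in their ASGCD algorithm, which couples a greedy step based on the squared $\ell_1$-norm (SOTOPO) with a mirror descent step.

To be precise, consider the problem
$$\min_{x\in\mathbb R^d}\ \{F(x)\stackrel{\rm def}{=}f(x)+\lambda\|x\|_1\},\tag{1}$$
where $\lambda\ge0$, $f$ is convex, and for all $x,y\in\mathbb R^d$,
$$\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1 .\tag{2}$$
Assume that (1) has a solution $x^*$ with $\|x^*\|_1\le R$. We seek $\hat x$ with $\mathbb E F(\hat x)-F(x^*)\le\epsilon$. We put $\kappa=LR^2/\epsilon$ and consider the high-dimensional range $1\le\kappa\le d$.

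Frank–Wolfe needs $O(\kappa)$ gradients and stores $O(\kappa)$ coordinates. With full gradients, ASGCD needs only $\tilde O(\sqrt\kappa)$ of them. However, its mirror step accumulates past gradients in a vector that can have $d$ nonzero entries. Recomputing this vector from past query points would take $t$ gradients at step $t$, and thus about $\kappa$ in total. This raises a question: can greedy descent be accelerated without giving up its small memory?

We use the model of Woodworth and Srebro [3], with randomization. An algorithm knows $d,L,R,\lambda,\epsilon$ and carries a state of $M$ bits between its $T$ oracle calls. Each query point is a function of the state. The next state is a function of the state, the oracle answer and fresh random bits, so reused random bits count as memory. The output is a function of the final state.

In this paper, we answer the question affirmatively, up to subpolynomial factors. The resulting method is called small-memory accelerated greedy coordinate descent (SMAGCD).

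TABLE I. GRADIENTS AND MEMORY FOR PROBLEM (1).

| Method | Gradients $T$ | Bits $M$ |
|---|---|---|
| Frank–Wolfe [1] | $O(\kappa)$ | $\tilde O(\kappa)$ |
| ASGCD [2], linear coupling [4] | $\tilde O(\sqrt\kappa)$ | $\tilde O(d)$ |
| SMAGCD (Corollary 1) | $\sqrt\kappa\,d^{o(1)}$ | $\kappa\,d^{o(1)}$ |
| Lower bounds (Theorem 3) | $\Omega(\sqrt{\kappa/\log\kappa})$ | $\Omega(\kappa\log(2d/\kappa))$ |

If $d$ is polynomial in $\kappa$, our bounds are $\kappa^{1/2+o(1)}$ gradients and $\kappa^{1+o(1)}$ bits. When $d$ is a large power of $\kappa$, we know of no earlier algorithm for the class (1)–(2) that uses $\kappa^{1-\Omega(1)}$ gradients and $d^{1-\Omega(1)}$ bits.

The main difficulty is that a gradient may have very many coordinates that are almost as good as the best one. Mirror descent tells them apart by their histories, which we cannot store. We remove these near-ties in advance, by rescaling the variables with heavy-tailed random weights. Theorem 1, which is the main new ingredient, shows that one draw of the weights works at all points. The coordinates that are not selected then cause only a small relative error. Since accelerated methods accumulate gradient errors [5, 6], we nest many short accelerated runs. Squared $\ell_1$ penalties of the kind used in SOTOPO allow the same weights to serve all the nested subproblems.

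The trade-offs between memory and queries studied in [3, 7, 8] concern the Euclidean ball, where the answer alone takes $\Omega(d)$ bits. With memory far below $d$, prediction with experts [9] and stochastic sparse regression [10] require a number of rounds polynomial in $d$. Hence our result cannot come from a general small-memory substitute for mirror descent. The accelerated greedy methods of [11] have a polynomial factor of $d$ in their rates. The recent $\tilde O(1/T^3)$ rates on the $\ell_1$-ball [12, 13] assume Euclidean smoothness, which is stronger than (2).

Several of our tools are borrowed. The principle that a point satisfying a random sample of constraints violates few others underlies Clarkson's algorithm [14]. Random rescaling of coordinates is used in precision sampling [15] and, for a different purpose, in the randomized Lasso [16]. Our recursion combines accelerated proximal point methods [17, 18] with recursive, or accumulative, regularization [19, 20]. We sparsify iterates by Maurey's sampling argument [21].

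Notations: Let $[d]=\{1,\dots,d\}$. An unmarked norm $\|\cdot\|$ is the $\ell_1$-norm, and "$1$-smooth" means (2) with $L=1$. For a vector $v$, let $v_-$ have entries $\max\{-v_i,0\}$, and let $v_S$ be $v$ with the entries outside $S$ set to zero. The quotient $v/w$ is taken entrywise, and $e_i$ is a standard basis vector. The symbol $\tilde O$ hides powers of $\log d$. Ties are broken by a fixed rule.

## II. THE RARE RULE

Let $d\ge3$ and let $c_\star$ be a sufficiently large absolute integer constant. The rule has two integer parameters $k\ge1$ and $B$ that satisfy
$$B\ge c_\star\log^2 d,\qquad B^k\le d.\tag{3}$$
Throughout Sections II and III, we set
$$N=2d,\qquad D=B^kR,\qquad \mu=\frac1{8B^{2k}\kappa},\qquad Q=\{x\in\mathbb R^N_+:\|x\|\le1\}.$$
Note that $8\mu LD^2=\epsilon$ and $1/\mu\le 8d^3$.

### A. A rescaled reformulation and its properties

For $u=(u',u'')\in\mathbb R^d\times\mathbb R^d$, let $\Pi(u)=D(u'-u'')$. Given weights $w\in[1,B^k]^N$, define
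$$h(u)=\frac{f(\Pi(u))+\lambda D\sum_{i=1}^Nu_i}{LD^2},\qquad \phi(x)=h(x/w).\tag{4}$$
One gradient of $\phi$ costs one gradient of $f$.

**Lemma 1.** *The functions $h$ and $\phi$ are convex and $1$-smooth. Some $x^\circ\in Q$ minimizes $\phi$ over $\mathbb R^N_+$. For all $x\in Q$ and $i\in[N]$, we have $\nabla_i\phi(x)\ge-2$ and*
$$F(\Pi(x/w))-F(x^*)\le LD^2\,(\phi(x)-\phi(x^\circ)).$$

Therefore it suffices to minimize $\phi$ over $Q$ with expected error $8\mu$.

### B. The property of the set of gradients

The query points will depend on the weights, so we need a statement that is uniform over $Q$. An $\ell_1$-net of $Q$ has exponentially many points in $d$, which is too many for a union bound. The set of gradients is much smaller.

**Lemma 2** (Few gradients). *There is a set $\mathcal V\subset\mathbb R^N$, independent of $w$, with $|\mathcal V|\le(2N+1)^{4/\mu}$ and the following property. For every $u\in Q$, some $v\in\mathcal V$ satisfies $\|\nabla h(u)-\nabla h(v)\|_\infty\le\mu/2$.*

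Maurey's argument alone gives an exponent of order $1/\mu^2$. The exponent $1/\mu$ is what makes our memory almost linear in $\kappa$.

### C. The random rescaling rule

---
**Algorithm 1** RARE

1) Let $q$ be the least power of two with $q^k\ge N$. Let $r$ be the least even integer with $8(2k+1)(2N+1)^{4/\mu}\,2^{-r}\le\mu$. Put $m=16(k+1)qr$.
2) Identify the field of size $q^k$ with $\{0,\dots,q^k-1\}$. Draw and store a uniformly random polynomial $U$ of degree less than $r$ over this field.
3) For $i\in[N]$, define the level $\ell_i=\min\{j\ge0:U(i-1)<q^j\}$ and the weight $w_i=B^{\ell_i}$.
4) Given a gradient $g$ of $\phi$, select the set $\mathrm{Top}(g)$ of indices of its $m$ most negative entries. If fewer than $m$ entries are negative, select just those.

---

The levels are $r$-wise independent, and $\Pr(\ell_i\le j)=q^{j-k}$ for $0\le j\le k$. We have $r=O(\mu^{-1}\log d)$ and $m=\tilde O(d^{1/k}/\mu)$. Only $U$ is stored, which takes $O(r\log d)$ bits.

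The idea is that a large group of comparable entries of level $j$ comes with a comparable entry of lower level. After rescaling, this entry exceeds the whole group by a factor $B$.

**Lemma 3** (One vector). *Fix $a\in\mathbb R^N_+$. With probability at least $1-8(2k+1)2^{-r}$, at most $m$ indices $i$ satisfy $a_i/w_i>\|a/w\|_\infty/B$.*

Lemmas 2 and 3 give the main result about the rule.

**Theorem 1.** *With probability at least $1-\mu$ over the weights, the following holds for all $x\in Q$ simultaneously. If $g=\nabla\phi(x)$, then*
$$-g_i\le\frac{\|g_-\|_\infty}{B}+\mu\qquad\text{for all }i\notin\mathrm{Top}(g).\tag{5}$$

**Remark 1.** *Without rescaling, (5) can fail for every $m<d$, because all entries of $\nabla f(x)$ may be equal. The price of rescaling is that the radius grows from $R$ to $B^kR$. To retain acceleration, we must keep $B^k$ subpolynomial and pay this price only once.*

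## III. THE SMAGCD ALGORITHM

A *penalty* is a finite sum
$$\psi(u)=\sum_l\rho_l\|u-b_l\|^2,\qquad \rho_l>0,\quad b_l\in Q.\tag{6}$$
Write $\Phi_\psi=\phi+\psi$, and let $P(\psi)$ be the union of the supports of the centers $b_l$. A penalty has the same one-sided slope in every coordinate outside $P(\psi)$. For this reason, (5) remains useful for every $\Phi_\psi$.

We use the parameters
$$n=B^2,\quad p=1+\frac1{\log N},\quad C=e^2\log N,\quad \Gamma=\frac{n^2}{2^{13}C},\quad \bar K=\lceil\log_2(1/\mu)\rceil .$$
Since $C$ and $\bar K$ are $O(\log d)$, condition (3) implies
$$\Gamma\ge67\bar K^2n.\tag{7}$$
Let $\mathrm{rd}(v)$ be $v$ with each entry rounded toward zero to a multiple of $\zeta=d^{-c_\star}$.

The algorithm consists of two procedures that call each other. Each receives a penalty $\psi$, a point $x\in Q$ and a number $\Lambda>0$. GREEDY imitates one gradient step for a function with smoothness constant of order $\Lambda$. ACCEL runs $n$ accelerated iterations on top of such steps.

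---
**Algorithm 2** $\mathrm{GREEDY}(\psi,x,\Lambda)$

1) Let $K\ge0$ be the least integer with $2^K\Lambda\ge1$. Put $\Lambda_j=2^j\Lambda$, $c_0=x$ and $\psi_{-1}=\psi$.
2) **for** $j=0,\dots,K$, do
   - a) $\psi_j=\psi_{j-1}+32\Lambda_j\|\cdot-c_j\|^2$;
   - b) if $j<K$, then $c_{j+1}=\mathrm{ACCEL}(\psi_j,c_j,\Lambda_j)$.
3) Query $g=\nabla\phi(c_K)$ and put $S=P(\psi_K)\cup\mathrm{Top}(g)$.
4) Find $y\in\arg\min\{\langle g,u\rangle+\psi_K(u):u\in Q,\ \mathrm{supp}(u)\subseteq S\}$.
5) Put $G=-64\sum_{j=0}^K\Lambda_j\|y-c_j\|\,\sigma_j$, with $\sigma_j$ as in (8) below, and extend $G$ by zero outside $S$.

**Output:** $(\mathrm{rd}(y),\mathrm{rd}(G))$.

---

Step 4 is a SOTOPO-type problem with several centers. For $\psi$ as in (6), its KKT condition in $\mathbb R^S$ is
$$g_S+\xi+64\sum_{j=0}^K\Lambda_j\|y-c_j\|\sigma_j=0,\qquad \xi=\sum_l2\rho_l\|y-b_l\|\sigma'_l+\nu\mathbf 1-\pi.\tag{8}$$
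Here $\sigma_j$ and $\sigma'_l$ are subgradients of the $\ell_1$-norm at $y-c_j$ and $y-b_l$. The multipliers $\nu\ge0$ and $\pi\ge0$ belong to the constraints $\sum_iu_i\le1$ and $u\ge0$.

---
**Algorithm 3** $\mathrm{ACCEL}(\psi,x,\Lambda)$

1) Put $\psi'=\psi+\frac\Lambda2\|\cdot-x\|^2$, $y_0=z_0=x$ and $\vartheta_0=0$.
2) **for** $t=1,\dots,n$, do
   - a) $x_t=\frac{t-1}{t+1}y_{t-1}+\frac2{t+1}z_{t-1}$;
   - b) $(y_t,G_t)=\mathrm{GREEDY}(\psi',x_t,\Gamma\Lambda)$;
   - c) $\vartheta_t=\vartheta_{t-1}+tG_t$;
   - d) $z_t=\arg\min_{u\in Q}\{\langle\vartheta_t,u\rangle+512\,C\Gamma\Lambda\|u-x\|_p^2\}$.
3) Let $v$ be the part of $y_n$ outside $P(\psi')$. If $v=0$, put $\hat y=y_n$. Otherwise draw $J=\lceil4/\Lambda\rceil$ independent indices $i_1,\dots,i_J$ from the distribution $v/\|v\|$, and put $\hat y=y_n-v+\frac{\|v\|}J\sum_{l=1}^Je_{i_l}$.

**Output:** $\mathrm{rd}(\hat y)$.

---
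**Algorithm 4** SMAGCD

Draw the weights by Alg. 1 and compute $y=\mathrm{ACCEL}(0,0,\mu)$.

**Output:** $\hat x=\Pi(y/w)$.

---

In the next two lemmas, the weights are fixed and satisfy the conclusion of Theorem 1. The lemmas apply to every call made during Alg. 4, and expectations are conditional on the input of that call.

**Lemma 4** (Greedy step). *Let $(y,G)=\mathrm{GREEDY}(\psi,x,\Lambda)$ and $P=P(\psi)\cup\mathrm{supp}(x)$. There is a random variable $\Delta$ such that, for all $u\in Q$,*
$$\Phi_\psi(y)+\Delta\le\Phi_\psi(u)+\langle G,x-u\rangle+\Big(\frac{\|G\|_\infty}B+\mu\Big)\|u_{P^c}\|,\tag{9}$$
*and*
$$\mathbb E\Big[\frac{\|G\|_\infty^2}{512\Lambda}-\Delta\Big]\le\frac{67\bar K^2\mu^2}{\Lambda}.\tag{10}$$

**Lemma 5** (Accelerated run). *If $y=\mathrm{ACCEL}(\psi,x,\Lambda)$, then*
$$\mathbb E\,\Phi_\psi(y)\le\min_{u\in Q}\{\Phi_\psi(u)+\Lambda\|u-x\|^2\}+\frac{3\mu^2}\Lambda.\tag{11}$$

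Each level of the recursion thus lowers $\Lambda$ by a factor of about $n^2$, while the number of gradients grows by a factor of about $n$.

**Theorem 2.** *Assume (1)–(3) and $1\le\kappa\le d$. SMAGCD satisfies $\mathbb EF(\hat x)-F(x^*)\le\epsilon$. In every run, it uses*
$$T=O(B^2\log d)\,\big(B^{2k}\kappa\big)^{\frac12+O\left(\frac{\log\log d}{\log B}\right)}\ \text{ gradients}\quad\text{and}\quad M=\tilde O\big(B^{2k+2}d^{1/k}\kappa\big)\ \text{ bits}.\tag{12}$$
*All implied constants are absolute.*

**Corollary 1.** *For all sufficiently large $d$ and all $1\le\kappa\le d$, SMAGCD attains*
$$T\le\sqrt\kappa\,E(d),\qquad M\le\kappa\,E(d),\qquad E(d)=\exp\big(O(\log^{2/3}d\,\log\log d)\big)=d^{o(1)}.$$
*Alternatively, for each fixed $\delta>0$ and all sufficiently large $d$, it attains $T\le\kappa^{1/2+\delta}(\log d)^{O_\delta(1)}$ and $M\le\kappa d^\delta$.*

**Remark 2.** *SMAGCD uses no function values. It can read each gradient once, in any order, keeping only the entries in $P(\psi_K)$ and a heap of size $m$. Its convex subproblems involve only the stored coordinates. As in [3], the cost of solving them is not charged. The constants are large, and we make no claim about practical speed. We do not know whether $E(d)$ can be reduced to a power of $\log d$.*

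## IV. LOWER BOUNDS

In this section, we show that the exponents of $\kappa$ in Table I cannot be improved. Part (a) below is a standard packing argument. Part (b) is the bound of Guzmán and Nemirovski [22], adapted to randomized algorithms and unconstrained problems. We include both so that the comparison holds in exactly our model.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $1/c\le\kappa\le d$. Suppose that a randomized algorithm, given values and gradients, has expected error at most $\epsilon$ on all instances of (1)–(2) with $\lambda=0$ and $\|x^*\|_1\le R$. Then*

*(a) $M\ge c\,\kappa\log(2d/\kappa)$, whatever $T$ is;*

*(b) $T\ge c\sqrt{\kappa/\log\kappa}$, whatever $M$ is.*

ASGCD also has a stochastic version, which queries the components of a finite sum separately. With this weaker oracle there is no analogue of Corollary 1.

**Proposition 1.** *Let $f=(f_1+f_2)/2$ with $f_1,f_2$ convex and $1$-smooth, and let each query return the value and gradient of one component. For $R=\lambda=1$ and $\epsilon=1/32$, every randomized algorithm needs $TM=\Omega(d)$.*

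# APPENDIX

We use the following fact twice. If $\varphi$ is $1$-smooth and $Z_1,\dots,Z_J$ are independent random vectors with mean zero, then
$$\mathbb E\,\varphi\Big(v+\sum_lZ_l\Big)\le\varphi(v)+\frac12\sum_l\mathbb E\|Z_l\|^2.\tag{A.1}$$
To see this, add one $Z_l$ at a time and use $\varphi(v+z)\le\varphi(v)+\langle\nabla\varphi(v),z\rangle+\frac12\|z\|^2$.

### A. Proofs for Section II

*Proof of Lemma 1.* Convexity and smoothness follow from (2), (4) and $w_i\ge1$. For $u\ge0$ we have $F(\Pi(u))\le LD^2h(u)$. Equality holds at the point $u^*$ whose two halves are the positive and negative parts of $x^*/D$. Hence $u^*$ minimizes $h$ on $\mathbb R^N_+$.

Put $x^\circ_i=w_iu^*_i$. Then $\|x^\circ\|\le B^kR/D=1$, and the bound on $F$ follows. Finally, $\nabla\phi(x^\circ)\ge0$ by optimality, and $Q$ has diameter $2$. $\square$

*Proof of Lemma 2.* Let $\theta=\mu/2$ and $\mathcal V=\{v\in\theta\mathbb Z^N:\|v\|\le2\}$. Each point of $\mathcal V$ is a sum of $\lfloor2/\theta\rfloor$ vectors from $\{0,\pm\theta e_1,\dots,\pm\theta e_N\}$, which gives the bound on $|\mathcal V|$.

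Fix $u\in Q$ and define
$$\tilde h(v)=h(v)-h(u)-\langle\nabla h(u),v-u\rangle\ge0 .$$
Let $v$ minimize $\tilde h+\frac\theta2\|\cdot\|$ over the whole lattice $\theta\mathbb Z^N$.

Round the entries of $u$ independently and without bias to neighboring multiples of $\theta$, and call the result $\hat u$. Then $\mathrm{Var}(\hat u_i)\le\theta u_i$, so $\mathbb E\tilde h(\hat u)\le\theta/2$ by (A.1). Also $\mathbb E\|\hat u\|\le1$. The minimum value is therefore at most $\theta$. Since $\tilde h\ge0$, it follows that $v\in\mathcal V$.

Comparing $v$ with $v\pm\theta e_i$ and using smoothness gives
$$0\le-\theta|\nabla_i\tilde h(v)|+\theta^2/2+\theta^2/2 .$$
Thus $|\nabla_ih(v)-\nabla_ih(u)|\le\theta$ for all $i$. $\square$

*Proof of Lemma 3.* We use [23, Lemma 2.3]: if $r\ge4$ is even and $X$ is a sum of $r$-wise independent variables in $[0,1]$, then for $A>0$,
$$\Pr(|X-\mathbb EX|\ge A)\le8\Big(\frac{r\,\mathbb EX+r^2}{A^2}\Big)^{r/2}.$$
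If $A\ge\max\{8r,\mathbb EX\}$, this is at most $8\cdot2^{-r}$.

For $j\in[k]$, let $I_j$ index the $\min\{N,8rq^{k-j+1}\}$ largest entries of $a$. Consider the following $2k+1$ events.

- For each $j$, either $I_j=[N]$ or $I_j$ contains an index of level at most $j-1$. If $I_j\ne[N]$, the expected number of such indices is $8r$.
- For each $j$, the set $I_j$ contains at most $16rq$ indices of level at most $j$. The expected number is at most $8rq$.
- At most $16r$ indices have level $0$. The expected number is at most $1$.

Each event fails with probability at most $8\cdot2^{-r}$. Suppose that all of them hold. If $i$ has level $j\ge1$ and $i\notin I_j$, then some $i'\in I_j$ has $a_{i'}\ge a_i$ and $w_{i'}\le w_i/B$. Hence $a_i/w_i\le\|a/w\|_\infty/B$. The number of remaining indices is at most $16r+16rqk\le m$. $\square$

*Proof of Theorem 1.* Apply Lemma 3 to $a=(\nabla h(v))_-$ for every $v\in\mathcal V$. By the choice of $r$, all these conclusions hold together with probability at least $1-\mu$.

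Let $x\in Q$ and $g=\nabla\phi(x)=\nabla h(x/w)/w$. Since $x/w\in Q$ and $w_i\ge1$, Lemma 2 shows that one of these vectors $a$ satisfies $\|g_--a/w\|_\infty\le\mu/2$. Therefore all but at most $m$ indices satisfy
$$(g_-)_i\le\frac{\|a/w\|_\infty}B+\frac\mu2\le\frac{\|g_-\|_\infty}B+\mu .$$
The indices that violate the last bound carry the largest entries of $g_-$. There are at most $m$ of them, so they lie in $\mathrm{Top}(g)$. $\square$

### B. Proof of Theorem 2

*1) Depth and rounding:* Every call of ACCEL has $\mu\le\Lambda<1$. Every call of GREEDY has $\mu\le\Lambda<\Gamma$ and $K\le\bar K$. The parameter $\Lambda$ grows by a factor of at least $\Gamma$ between two nested calls of ACCEL. Hence at most
$$H=\lceil\log(1/\mu)/\log\Gamma\rceil\le\bar K$$
calls of each procedure are active at one time.

Every penalty therefore has $O(\log^2d)$ terms, with coefficients at most $32\Gamma\le32d^4$. So every penalty is $d^{O(1)}$-Lipschitz on $Q$, and all entries of $G$ and $\vartheta_t$ have absolute value $d^{O(1)}$.

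If $y\in Q$, then $0\le\mathrm{rd}(y)\le y$, so $\mathrm{rd}(y)\in Q$. Convexity and $\nabla_i\phi\ge-2$ give $\phi(\mathrm{rd}(y))\le\phi(y)+2N\zeta$. For large $c_\star$, we thus have in every call
$$\Phi_\psi(\mathrm{rd}(y))+3\zeta\le\Phi_\psi(y)+\mu^2/\Lambda.\tag{A.2}$$

We prove Lemmas 4 and 5 together, by induction on the height of a call in the recursion tree. The leaves are the calls of GREEDY with $K=0$.

*2) Proof of Lemma 4:* Let $y$ and $G$ first denote the vectors before rounding, and put
$$\Delta_0=\langle G,x-y\rangle-\tfrac12\|y-c_K\|^2 .$$

**The coordinates that are not selected.** By (8), $G=g+\xi$ on $S$. Put
$$\beta=\nu+\sum_l2\rho_l\|y-b_l\|\ge0 .$$
Then $\xi_i\le\beta$ for all $i\in S$. If $g$ has a negative entry, then $S$ contains the index of a most negative one. Hence $\|g_-\|_\infty\le\beta+\|G\|_\infty$. By (5), every $i\notin S$ satisfies
$$-(g_i+\beta)\le\frac{\beta+\|G\|_\infty}B+\mu-\beta\le\frac{\|G\|_\infty}B+\mu.\tag{A.3}$$

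The vectors $y$ and $b_l$ vanish outside $S$. So each $\sigma'_l$, extended by $+1$ outside $S$, is a subgradient in $\mathbb R^N$. Let $\bar\xi$ be $\xi$ extended by $\beta$. Together with complementary slackness, this gives
$$\psi(u)\ge\psi(y)+\langle\bar\xi,u-y\rangle\qquad\text{for all }u\in Q.$$
Convexity and smoothness at $c_K$ give
$$\phi(u)\ge\phi(y)-\tfrac12\|y-c_K\|^2+\langle g,u-y\rangle .$$
Add these two inequalities, and use (A.3) and $P\subseteq S$. This proves (9) for the unrounded vectors, with $\Delta_0$ in place of $\Delta$.

**The later penalties have small slopes.** Put $s_j=\Lambda_j\|y-c_j\|$ and $\tau=\sum_{j=1}^Ks_j$. We claim that
$$\mathbb E\tau^2\le\tfrac29\,\mathbb Es_0^2+\tfrac43K^2\mu^2.\tag{A.4}$$
This is trivial for $K=0$, so let $K\ge1$.

In step 4, compare $y$ with $y+t(c_K-y)$ and let $t\downarrow0$. By convexity of $\psi_{K-1}$,
$$\langle g,y-c_K\rangle+\psi_{K-1}(y)+64\Lambda_K\|y-c_K\|^2\le\psi_{K-1}(c_K).$$
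Since $\phi$ is $1$-smooth and $\Lambda_K\ge1$, it follows that $\Phi_{\psi_K}(y)\le\Phi_{\psi_{K-1}}(c_K)$.

For $0\le j<K$, define
$$V_j=\Phi_{\psi_j}(c_{j+1}),\qquad W_j=\min_{u\in Q}\{\Phi_{\psi_j}(u)+\Lambda_j\|u-c_j\|^2\}.$$
Lemma 5 gives $\mathbb EV_j\le\mathbb EW_j+3\mu^2/\Lambda_j$. Taking $u=c_{j+1}$ shows that $W_{j+1}\le V_j$ for $j+1<K$. Since the $\Lambda_j$ double, these inequalities imply
$$\mathbb E\Phi_{\psi_K}(y)\le\mathbb EV_{K-1}\le\mathbb EW_j+6\mu^2/\Lambda_j .$$
On the other hand, in every run,
$$W_j\le\Phi_{\psi_j}(y)+\frac{s_j^2}{\Lambda_j},\qquad \Phi_{\psi_K}(y)\ge\Phi_{\psi_j}(y)+\frac{32s_{j+1}^2}{\Lambda_{j+1}}.$$
Therefore $16\,\mathbb Es_{j+1}^2\le\mathbb Es_j^2+6\mu^2$.

Write $\bar s_j=(\mathbb Es_j^2)^{1/2}$, so that $4\bar s_{j+1}\le\bar s_j+\sqrt6\mu$. Summing over $j$ gives
$$3\sum_{j=1}^K\bar s_j\le\bar s_0+\sqrt6K\mu .$$
Now Minkowski's inequality yields (A.4).

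**The gain.** We have $\langle\sigma_0,y-x\rangle=\|y-x\|=s_0/\Lambda$ and $\|\sigma_j\|_\infty\le1$. Hence
$$\Lambda\langle G,x-y\rangle\ge64s_0(s_0-\tau)\ge32(s_0^2-\tau^2),\qquad \frac{\|G\|_\infty^2}{512}\le16(s_0^2+\tau^2).$$
Also $\Lambda\|y-c_K\|^2\le s_K^2\le s_0^2+\tau^2$, because $\Lambda_K\ge\max\{1,\Lambda\}$. With (A.4), we obtain
$$\mathbb E\Big[\frac{\|G\|_\infty^2}{512}-\Lambda\Delta_0\Big]\le49\,\mathbb E\tau^2-15\,\mathbb Es_0^2\le66K^2\mu^2 .$$

Finally, rounding $G$ does not increase $\|G\|_\infty$, and it changes the right side of (9) by at most $3\zeta$. By (A.2), the rounded output satisfies (9) and (10) with $\Delta=\Delta_0-\mu^2/\Lambda$. $\square$

*3) Proof of Lemma 5:* Fix $u\in Q$. Put $\varrho=\|u-x\|$, $A_t=t(t+1)/2$ and $\alpha=1024\Gamma\Lambda$. Let $P_t$ and $\Delta_t$ be the set and the random variable of Lemma 4 for the $t$-th call of GREEDY.

The set $P_t$ contains the supports of $x$ and $y_{t-1}$. For $y_{t-1}$ with $t\ge2$, this follows from step 2(a) and nonnegativity. Hence $(y_{t-1})_{P_t^c}=0$ and $\|u_{P_t^c}\|\le\varrho$.

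Apply (9) at $y_{t-1}$ with weight $A_{t-1}$ and at $u$ with weight $t$. Use $A_tx_t=A_{t-1}y_{t-1}+tz_{t-1}$ and sum over $t$. We get
$$A_n\big(\Phi_{\psi'}(y_n)-\Phi_{\psi'}(u)\big)\le\sum_{t=1}^n\Big[t\langle G_t,z_{t-1}-u\rangle+\frac{t\|G_t\|_\infty\varrho}B+t\mu\varrho-A_t\Delta_t\Big].\tag{A.5}$$

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in the $\ell_p$-norm [24], and $\|v\|_p\le\|v\|\le e\|v\|_p$ for all $v\in\mathbb R^N$. So the regularizer $\frac{\alpha C}2\|\cdot-x\|_p^2$ of step 2(d) is $\alpha$-strongly convex in the $\ell_1$-norm. It vanishes at its minimizer $z_0=x$. The regret bound for dual averaging [25] therefore reads
$$\sum_{t=1}^nt\langle G_t,z_{t-1}-u\rangle\le\frac{\alpha C}2\varrho^2+\sum_{t=1}^n\frac{t^2\|G_t\|_\infty^2}{2\alpha}.$$
In addition,
$$\frac{t\|G_t\|_\infty\varrho}B\le\frac{t^2\|G_t\|_\infty^2}{2\alpha}+\frac{\alpha\varrho^2}{2B^2}.$$
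Since $n=B^2$, $C\ge1$ and $t^2\le2A_t$, the right side of (A.5) is at most
$$\alpha C\varrho^2+A_n\mu\varrho+\sum_{t=1}^nA_t\Big(\frac{\|G_t\|_\infty^2}{512\Gamma\Lambda}-\Delta_t\Big).$$

Divide by $A_n$ and take expectations. The three terms are bounded as follows.

- The first is at most $\Lambda\varrho^2/4$, by $A_n\ge n^2/2$ and the definition of $\Gamma$.
- The second is $\mu\varrho\le\Lambda\varrho^2/4+\mu^2/\Lambda$.
- The third is at most $67n\bar K^2\mu^2/(\Gamma\Lambda)\le\mu^2/\Lambda$, by (10) and (7).

As $\Phi_{\psi'}(u)=\Phi_\psi(u)+\Lambda\varrho^2/2$, we conclude that
$$\mathbb E\Phi_{\psi'}(y_n)\le\Phi_\psi(u)+\Lambda\varrho^2+2\mu^2/\Lambda.\tag{A.6}$$

Step 3 only redistributes mass among coordinates where all centers vanish. Thus $\hat y\in Q$ and $\psi(\hat y)=\psi(y_n)$. Given $y_n$, the difference $\hat y-y_n$ is a sum of $J$ independent vectors with mean zero and norm at most $2\|v\|/J$. Moreover, $\|v\|\le\|y_n-x\|$. By (A.1) and $J\ge4/\Lambda$,
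$$\mathbb E[\Phi_\psi(\hat y)\mid y_n]\le\Phi_\psi(y_n)+\frac{2\|y_n-x\|^2}J\le\Phi_{\psi'}(y_n).$$
Combining this with (A.6) and (A.2) proves (11). $\square$

*4) Proof of Theorem 2:*

**Error.** On the event of Theorem 1, Lemma 5 with $u=x^\circ$ gives $\mathbb E\phi(y)-\phi(x^\circ)\le4\mu$.

In every run, each index $i$ in the support of $y$ was selected at some query. So $\nabla_i\phi$ is negative somewhere on $Q$, and hence at most $2$ everywhere on $Q$. With Lemma 1, this gives
$$\phi(y)-\phi(x^\circ)\le\langle\nabla\phi(y),y-x^\circ\rangle\le4 .$$
The event of Theorem 1 fails with probability at most $\mu$. The overall expected error in $\phi$ is therefore at most $8\mu$, and Lemma 1 gives the claim for $F$.

**Gradients.** A call of ACCEL makes $n$ calls of GREEDY. Each of these makes one query and at most $\bar K$ calls of ACCEL. Hence $T\le(n(\bar K+1))^H$. We have
$$n(\bar K+1)=\sqrt\Gamma\cdot O(\log^{3/2}d),\qquad H-1\le\frac{\log(1/\mu)}{\log\Gamma},\qquad\Gamma\ge B .$$
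These give the first bound in (12).

**Memory.** Call an index *new* for a call if it lies outside $P(\psi)\cup\mathrm{supp}(x)$. The output of ACCEL has at most $\bar J=\lceil4/\mu\rceil$ new indices. Consequently, the centers and outputs of a call of GREEDY together have at most $\bar K\bar J+m$ new indices.

In ACCEL, $z_t$ is supported on $\mathrm{supp}(x)\cup\mathrm{supp}(\vartheta_t)$. Indeed, zeroing any other positive coordinate preserves feasibility and lowers the objective of step 2(d). So each iteration brings in at most $\bar K\bar J+m$ indices. All active calls together therefore involve at most
$$H(n+1)(\bar K\bar J+m)=\tilde O(B^2d^{1/k}/\mu)$$
indices.

The state consists of the following data:

- the polynomial $U$;
- for each active call of GREEDY, its counter and the centers $c_j$, $j\ge1$, found so far;
- for each active call of ACCEL, its counter $t$ and, if $t\ge2$, the vectors $y_{t-1}$ and $\vartheta_{t-1}$.

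The arguments of all active calls, the points $z_{t-1}$ and $x_t$, and the next query point are functions of these data. There are $O(\log^2d)$ stored vectors. Their entries are multiples of $\zeta$ of size $d^{O(1)}$, so each entry takes $O(\log d)$ bits. This gives the second bound in (12). $\square$

*Proof of Corollary 1.* For the first claim, take $k=\lceil\log^{1/3}d\rceil$ and $B=\lceil\exp(\log^{1/3}d)\rceil$, and use $\kappa\le d$ in (12). For the second, take $k=\lceil2/\delta\rceil$ and $B=\lceil\log^Ad\rceil$, with $A$ large enough in terms of $\delta$. In both cases, (3) holds for large $d$. $\square$

### C. Proofs for Section IV

*Proof of Theorem 3(a).* Put $s=\lfloor\kappa/9\rfloor$ and $a=\lfloor d/s\rfloor\ge8d/\kappa$. A Hamming ball of radius $s/2$ in $[a]^s$ has at most $2^sa^{s/2}$ words. So there are at least $(a/4)^{s/2}$ words with pairwise distance at least $s/2$.

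Take $s$ disjoint blocks of $a$ coordinates. For each such word $\omega$, let $x_\omega$ have the entry $R/s$ at position $\omega_j$ of block $j$, and zeros elsewhere. The Euclidean distance between two of these vectors is at least $R/\sqrt s\ge3R/\sqrt\kappa$.

The function $f(x)=\frac L2\|x-x_\omega\|_2^2$ satisfies (2). On it, some output of the algorithm must lie within Euclidean distance $R\sqrt{2/\kappa}$ of $x_\omega$. These balls are disjoint, so $2^M\ge(a/4)^{s/2}$. $\square$

*Proof of Theorem 3(b).* Let $s\ge2$ be a power of two with $s\le d$. Let $a_1,\dots,a_s$ be the rows of a Hadamard matrix of order $s$, padded with zeros. Draw the pairs $(\sigma_t,j_t)$, $t\in[s]$, independently and uniformly from $\{\pm1\}\times[s]$. Define
$$v_0(x)=-2s,\qquad v_t(x)=\sigma_t\langle a_t,x\rangle-j_t,\qquad f(x)=\max_\theta\Big\{\sum_{t=0}^s\theta_tv_t(x)-\|\theta\|_{p'}^2\Big\},$$
where $\theta$ ranges over the probability simplex and $p'=1+1/\log(s+1)$.

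By strong convexity of $\|\theta\|_{p'}^2$, the convex function $f$ satisfies (2) with $L=O(\log s)$. The partial derivatives of $\|\theta\|_{p'}^2$ lie in $[0,2]$ on the simplex. So the maximizing $\theta$ is supported on the terms within $2$ of $\max_tv_t(x)$, and these terms determine $f(x)$ and $\nabla f(x)$.

We have $f\ge-2s-1$, with equality at $x^*=-3\sum_t\sigma_ta_t$. Also $\|x^*\|\le\sqrt s\,\|x^*\|_2=3s^{3/2}$. If $\sigma_t\langle a_t,x\rangle\ge0$ for some $t$, then $f(x)\ge f(x^*)+s$. Hence an output with expected error $\epsilon=s/4$ reveals all the signs $\sigma_t$ with probability at least $3/4$.

For these instances, $LR^2/\epsilon=O(s^2\log s)$. After scaling $f$ and its argument, they belong to the given class for some $s=\Omega(\sqrt{\kappa/\log\kappa})$. It remains to show that $T\ge s/800$.

Regard row $t$ as having $2s$ closed cells $(\sigma,j)$, of which $(\sigma_t,j_t)$ is marked. At a query $x$, give each cell the value $\sigma\langle a_t,x\rangle-j$. Among the rows whose mark is still unknown, open cells in decreasing order of value until a mark appears. Then also open the cells whose value is between the value of this mark minus $2$ and the value of this mark. This determines the oracle answer.

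Each opening in the first phase succeeds with conditional probability at least $1/(2s)$. The second phase opens at most $6s$ cells. So $T$ queries open at most $8sT$ cells in expectation.

If $T<s/800$, some row $t$ has fewer than $s/100$ opened cells in expectation. With probability at least $9/10$, it has at most $s/10$. Fix the coins of the algorithm and the marks of the other rows. Consider the run in which all openings in row $t$ fail, stopped if their number would exceed $s/10$. This run opens a fixed set of cells in row $t$, which contains the true mark with probability at most $1/20$. If it finishes, it makes a fixed guess of $\sigma_t$, which is right with probability $1/2$. Thus the algorithm finds $\sigma_t$ with probability at most $1/10+1/20+1/2<3/4$, a contradiction. $\square$

*Proof of Proposition 1.* Two players hold $a_1,a_2\in\{0,1\}^d$, whose supports share at most one index. Deciding whether they share one requires $\Omega(d)$ bits of randomized communication [26].

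Put $f_j(x)=\frac12\|x\|_2^2-2\langle a_j,x\rangle$. Then $x^*$ is the indicator vector of the intersection, and $F(x)-F(x^*)\ge\frac12\|x-x^*\|_2^2$. With probability at least $3/4$, the output satisfies $\|\hat x-x^*\|_2<1/2$, which decides the question. The players can simulate the algorithm by passing its state to each other, using $O(TM)$ bits. $\square$
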